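# Exact rates and self-regularization for box-constrained inverse problems with Poisson and empirical process data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization with a shifted Kullback–Leibler data fidelity term for unbinned Poisson and empirical process data on the $d$-dimensional torus. The existing theory requires the forward operator to gain $u>d/2$ derivatives. We treat $0<u\le d/2$ under a constraint $0\le f\le b$. For solutions of Besov smoothness $\tau<u$, and under mapping assumptions which admit nonlinear operators, we prove the mean square rate $n^{-u\tau/(\tau(d-u)+ud)}$ if $u<d/2$ and $(\ln n/n)^{\tau/(\tau+d)}$ if $u=d/2$. These rates are slower than the minimax rate, and for convolutions with a Riesz-type kernel no parameter choice rule improves them.

For such convolutions, with $u<d/2$, $\tau<\min(u,1)$ and solutions bounded away from the constraints, we then show that the noise acts like an additional penalty of weight $n^{-u/d}$. Consequently, the fitted intensity and the low-pass filtered estimator attain the minimax rates for some deterministic choice of parameters if and only if $u+\tau\ge d/2$. Otherwise their best rates are $n^{-(u+\tau)/d}$ and $n^{-\tau/d}$. These are attained with no penalty at all, although the estimator is then asymptotically two-valued.

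**Keywords:** variational regularization, Poisson process, empirical process, box constraints, lower bounds, shot noise, implicit regularization.

## 1. Introduction

Let $g^\dagger=F(f^\dagger)$ be a probability density on the torus $\mathbb M=\mathbb R^d/\mathbb Z^d$. We observe a random measure $G_n$. It is either the empirical measure of $n$ independent samples from $g^\dagger$, or $1/n$ times a Poisson process with intensity $ng^\dagger$. For a fixed offset $\delta>0$ and $\alpha\ge0$, the unknown is estimated by

$$\widehat f_\alpha\in\operatorname*{argmin}_{f\in\mathscr B}\Big[\mathscr S(F(f))+\frac\alpha2\|f\|_{L^2}^2\Big],\qquad \mathscr S(g):=\int g\,dx-\int\ln(g+\delta)\,(dG_n+\delta\,dx).\tag{1}$$

Convergence rates for (1) were obtained by Werner and Hohage [19], by Dunker and Hohage [5], and by Simayi, Sprung and Hohage [14]; see also the survey [9]. These results need $F$ to map into a Sobolev space $H^u$ with $u>d/2$. The reason is visible in [14], where the noise $G_n-g^\dagger$ is measured in $B^{-s}_{2,\infty}$ with $s<u$: a Dirac mass lies in this space only if $s\ge d/2$.

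Unlike Gaussian white noise, however, $G_n-g^\dagger$ is also a finite measure. Therefore (1) remains meaningful for many operators with $u\le d/2$ if

$$\mathscr B=\{f\in L^2(\mathbb M):0\le f\le b\},\qquad b>1.\tag{2}$$

We ask what the estimator does in this regime. Let $f^\dagger\in B^\tau_{2,\infty}$ with $0<\tau<u$, and set

$$R_n:=\begin{cases}n^{-\frac{u\tau}{\tau(d-u)+ud}},&u<d/2,\\[2pt] (\ln n/n)^{\frac{\tau}{\tau+d}},&u=d/2,\end{cases}\qquad\alpha_n:=R_n^{u/\tau}.\tag{3}$$

Our first result, Theorem 4.2, is that the mean square error of $\widehat f_{\alpha_n}$ is $O(R_n)$ for the operators of Assumption 2.1. For the convolutions of Assumption 2.2 this is the exact worst-case order, even if an oracle chooses $\alpha$. The loss against the minimax rate $n^{-2\tau/(2\tau+2u+d)}$ comes from narrow spikes at the data points.

Our main results, Theorems 4.4 and 4.5, describe the estimator on coarser scales. They concern the same convolutions, $u<d/2$, $\tau<\min(u,1)$, solutions bounded away from $0$ and $b$, and deterministic parameters. The fitted intensity and the filtered estimator obey the classical bias–variance bounds of Tikhonov regularization, with

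$$\alpha\quad\text{replaced by}\quad\alpha+n^{-u/d}.$$

The additional bias is really present. The threshold for order optimality thus moves from $u=d/2$ to $u+\tau=d/2$. For $\alpha=0$ the estimator resembles a halftone print: it is close to a function with the two values $0$ and $b$, while its low frequencies converge to $f^\dagger$ at a polynomial rate.

The closest general result we know is due to Birgé and Massart [3]. For a model with entropy of order $t^{-d/u}$, $u<d/2$, their theory gives a squared Hellinger error of order $n^{-u/d}$ for maximum likelihood, and they show that minimum contrast estimators can be suboptimal in such large models. Han [7] found large models without this loss, and Kur, Putterman and Rakhlin [10] traced the loss of least squares estimators to their bias. In our model we determine the worst-case order of this bias and its dependence on the smoothness of the truth. Spiky likelihood maximizers are familiar in emission tomography [11, 15], where sieves and smoothing are standard remedies. A splitting into a regular and a spiky part, with a self-induced ridge parameter, is known for linear minimum norm interpolation [2, 6], and this picture guided us. Here the effect is nonlinear and arises from thresholding heavy-tailed shot noise.

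Section 2 fixes the setting. Section 3 contains the probabilistic estimates. In Section 4 we recall the known rates and prove the results above.

## 2. Preliminaries on the data and the forward operator

Throughout, $0<\tau<u\le d/2$ and $n\ge3$ is an integer. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and pairing of $L^2(\mathbb M)$, and $|x|$ for the distance to $0$. The constants $c,C>0$ may depend on $F$ and on the fixed parameters $d,u,\tau,b,\delta,\rho,\kappa$. They never depend on $n$, $\alpha$ or $f^\dagger$.

Both noise models can be written as

$$G_n=\frac1n\sum_{i=1}^n\eta_i,$$

where the $\eta_i$ are independent and $\eta_i$ is a sum of $|\eta_i|$ Dirac masses at independent points with density $g^\dagger$. In the empirical model $|\eta_i|=1$. In the Poisson model $|\eta_i|$ is Poisson distributed with mean one. In both cases

$$\mathbf E\Big|\int\varphi\,(dG_n-g^\dagger dx)\Big|^2\le\frac1n\int|\varphi|^2g^\dagger dx.\tag{4}$$

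Let $P_N$ be the orthogonal projection onto the frequencies $\nu\in\mathbb Z^d$ with $|\nu|<N$. Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ with $\chi=1$ on $\{|x|\le1/2\}$ and $\chi=0$ on $\{|x|\ge1\}$. Let $V_N$ be the Fourier multiplier $\chi(\nu/N)$. We use the Jackson inequalities (see [13])

$$\|\varphi-V_N\varphi\|_\infty\le CN^{-u}\|\varphi\|_{B^u_{\infty,\infty}},\qquad\|\varphi-P_N\varphi\|\le C\sup_{|z|\le1/N}\|\varphi(\cdot+z)-\varphi\|.\tag{5}$$

We also use that composition with a $C^\infty$ function maps bounded subsets of $B^u_{\infty,\infty}$ to bounded subsets [12, Section 5.3].

The smoothness of $f^\dagger\in\mathscr B$ is expressed by

$$\|f^\dagger-P_Nf^\dagger\|\le\rho N^{-\tau}\qquad\text{for all }N\ge1,\tag{6}$$

which is a bound on the $B^\tau_{2,\infty}$ seminorm. Dyadic summation gives $\|P_Nf^\dagger\|_{H^u}\le CN^{u-\tau}$. If $\tau<1$, it also gives $\|f^\dagger(\cdot+z)-f^\dagger\|\le C|z|^\tau$. For fixed $\rho>0$ and $0<\kappa<\min(1,b-1)$ we put

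$$\mathscr F:=\Big\{f^\dagger:\ \int f^\dagger dx=1,\quad\kappa\le f^\dagger\le b-\kappa,\quad(6)\text{ holds}\Big\}.$$

**Assumption 2.1.** *The set $F(\mathscr B)$ consists of non-negative functions and is bounded in $B^u_{\infty,\infty}$. For all $f_1,f_2\in\mathscr B$,*

$$\|F(f_1)-F(f_2)\|_{H^u}\le C\|f_1-f_2\|,\qquad\|f_1-f_2\|_{H^{-u}}\le C\|F(f_1)-F(f_2)\|.$$

**Assumption 2.2.** *We have $F(f)=Tf:=k*f$, where $k$ is an even probability density, smooth away from $0$, with*

$$|\widehat k(\nu)|\asymp(1+|\nu|)^{-u},\qquad|\nabla^jk(x)|\le C_j|x|^{u-d-j}\ \ (j\ge0),\qquad-x\cdot\nabla k(x)\ge c|x|^{u-d}\ \text{ near }0.$$

The model example is $T=(I-\Delta)^{-u/2}$. Assumption 2.2 implies $k(x)\ge c|x|^{u-d}$ near $0$. For differences of integer order $m>u$, splitting the integral at $|x|=2m|z|$ gives

$$\|\Delta_z^mk\|_{L^1}\le C|z|^u.\tag{7}$$

Hence Assumption 2.2 implies Assumption 2.1.

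**Remark 2.3.** Under Assumption 2.2, problem (1)–(2) has a unique solution for every $\alpha\ge0$. Indeed, $\mathscr B$ is weakly compact, $T$ maps weakly convergent sequences in $\mathscr B$ to uniformly convergent ones, and the functional is strictly convex. Some upper constraint is needed. Since $k\notin L^2$, there are functions $f\ge0$ with $\|f\|\le1$ for which $Tf$ is arbitrarily large at a given data point. For $b=\infty$ the functional is therefore unbounded below as soon as one point is observed.

## 3. Estimates for Poisson and empirical noise at and below the critical smoothness

### 3.1. The effective noise level

Put $r_*:=(n\alpha_n)^{-1/(d-u)}$. This will be the radius of the spikes. From (3) we compute

$$nr_*^d=\frac{r_*^u}{\alpha_n}=\frac{r_*^{2u-d}}{n\alpha_n^2}=\begin{cases}R_n,&u<d/2,\\ R_n/\ln n,&u=d/2.\end{cases}\tag{8}$$

As in [14], we pair the noise with the log-likelihood ratio in dyadic frequency blocks. On scales finer than $r_*$ we use its total variation instead.

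**Lemma 3.1.** *Under Assumption 2.1 there is a random variable $W\ge0$ with $\mathbf EW\le CR_n$ such that, for all $\theta>0$ and $f_1,f_2\in\mathscr B$,*

$$\Big|\int\ln\frac{F(f_1)+\delta}{F(f_2)+\delta}\,(dG_n-g^\dagger dx)\Big|\le\frac{\alpha_n}4\|f_1-f_2\|^2+\theta\|F(f_1)-F(f_2)\|^2+C_\theta\alpha_nW.$$

*Proof.* Denote the logarithm by $\ell$ and let $v=F(f_1)-F(f_2)$. Then $\ell=vM$ with $M=\int_0^1(F(f_2)+tv+\delta)^{-1}dt$. Both $\ell$ and $M$ are bounded in $B^u_{\infty,\infty}$.

Let $Q_0=P_1$ and $Q_j=P_{2^j}-P_{2^{j-1}}$. Split $M$ into $V_{2^{j-2}}M$ and a remainder. Comparing Fourier supports and using (5), we get

$$\|Q_j\ell\|\le C\sum_{|i-j|\le1}\|Q_iv\|+C2^{-ju}\|v\|.$$

Let $J$ be the least integer with $2^{-J}\le r_*$, and let $Z^2=\sum_{j\le J}2^{-2ju}\|Q_j(G_n-g^\dagger)\|^2$. We apply the Cauchy–Schwarz inequality to $V_{2^J}\ell$ and (5) to $\ell-V_{2^J}\ell$. This bounds the integral by

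$$CZ\big(\|f_1-f_2\|+\sqrt{J+1}\,\|v\|\big)+C(1+G_n(\mathbb M))r_*^u.$$

Since $(J+1)\alpha_n\le C$, Young's inequality gives the asserted estimate with

$$W=\alpha_n^{-2}Z^2+(1+G_n(\mathbb M))r_*^u/\alpha_n.$$

By (4), $\mathbf EZ^2\le Cn^{-1}\sum_{j\le J}2^{j(d-2u)}$. Now (8) yields $\mathbf EW\le CR_n$. ∎

### 3.2. The distribution of the back-projected noise

For the rest of this section let Assumption 2.2 hold, $u<d/2$ and $f^\dagger\in\mathscr F$. Then $\kappa\le g^\dagger\le b$. Given a deterministic $\alpha\ge0$, set

$$\beta:=\frac d{d-u}\in(1,2),\qquad\varepsilon:=n^{-u/d}=n^{1/\beta-1},\qquad\bar\alpha:=\alpha+\varepsilon,\qquad h:=\bar\alpha^{1/(2u)}.\tag{9}$$

Note that $nh^d\ge\sqrt n$. We assume $h\le h_0$ for a sufficiently small constant $h_0$, which also forces $n$ to be large.

Let $g_*$ be a deterministic $C^1$ function with

$$0\le g_*\le2b,\qquad\|\nabla g_*\|_\infty\le1/h.\tag{10}$$

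With $w=1/(g_*+\delta)$ and $k_h=k\,\chi(\cdot/h)$, define

$$\zeta_i(x):=\int k_h(x-y)w(y)\,d\eta_i(y),\qquad\xi(x):=\frac1n\sum_{i=1}^n\big(\zeta_i(x)-\mathbf E\zeta_i(x)\big).$$

Each data point $X$ contributes a *jump* $A_x=k_h(x-X)w(X)\ge0$. Let $U$ be uniformly distributed on $[0,b]$ and independent of the data.

**Lemma 3.2.** *The following statements hold uniformly in $x$.*

*(i) There is $s_0\asymp h^{u-d}$ such that on $(s_0,\infty)$ the law of $A_x$ has a density $p_x(s)\asymp s^{-1-\beta}$.*

*(ii) For $0\le m\le n$ and every interval $I$,*

$$\mathbf P\Big(\alpha U-\frac1n\sum_{i\le m}\zeta_i(x)\in I\Big)\le C\Big(\frac n{m+1}\Big)^{1/\beta}\frac{|I|}{\bar\alpha}+e^{-cmh^d}.$$

*(iii) Suppose a random variable $D$ satisfies $\mathbf P(|D|>Bs)\le s^{-\beta}$ for all $s>0$, and let $m\le n$. Then the centered sum of $m$, or of Poisson$(m)$ many, independent copies of $D$ has first absolute moment at most $CBn^{1/\beta}$. In particular, $\mathbf E|\xi(x)|\le C\varepsilon$.*

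*Proof.* (i) For a unit vector $e$ let $a(r)=k_h(re)w(x+re)$. By (10) and Assumption 2.2 there is $c_1>0$ such that $a(r)\asymp r^{u-d}$ and $-a'(r)\asymp r^{u-d-1}$ for $r\le c_1h$. Points at distance at least $c_1h$ from $x$ produce jumps of size at most $s_0:=C(c_1h)^{u-d}$. So each $s>s_0$ is attained exactly once on each ray, at a radius $r\asymp s^{-1/(d-u)}$. Polar coordinates give

$$p_x(s)=\int_{S^{d-1}}\frac{g^\dagger(x+re)r^{d-1}}{|a'(r)|}\,de\asymp s^{-1-\beta}.$$

(ii) The case $m=0$ is trivial. For $\alpha\ge\varepsilon$ it suffices to use the density of $\alpha U$. Otherwise let $S$ and $M$ be the sum and the maximum of the jumps in $\eta_1,\dots,\eta_m$, with $\max\emptyset=0$. By (i), $\mathbf P(M\le s_0)\le e^{-cmh^d}$. Singling out the largest jump, we get for every interval $I'$

$$\mathbf P(S\in I',M>s_0)=m\,\mathbf E\int_{\max(s_0,M')}^\infty1_{I'}(s+S')p_x(s)\,ds\le Cm|I'|\,\mathbf E\max(s_0,M')^{-1-\beta}.$$

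Here $S'$ and $M'$ are formed from $m-1$ jumps in the empirical model, and from Poisson$(m)$ many in the Poisson model. By (i),

$$\mathbf P(\max(s_0,M')\le s)\le C\exp(-cms^{-\beta})\qquad\text{for all }s>0.$$

The last expectation is therefore at most $Cm^{-1-1/\beta}$. Conditioning on $U$ and taking $|I'|=n|I|$ proves (ii).

(iii) Split $D$ at $|D|=Bn^{1/\beta}$. The centered sum of the small parts has variance at most $CB^2n^{2/\beta}$, because $\beta<2$. The large parts contribute at most $CBn^{1/\beta}$ to the first absolute moment, because $\beta>1$. The bound for $\xi$ follows from $A_x\le C|X-x|^{u-d}$. ∎

Now let

$$\Theta_x:=\alpha U-\xi(x),\qquad H_x(t):=\mathbf P(\Theta_x\le t),$$

and put $\omega(x,x'):=\|g^\dagger(x+\cdot)-g^\dagger(x'+\cdot)\|_\infty+\|g_*(x+\cdot)-g_*(x'+\cdot)\|_\infty$.

**Lemma 3.3.** *Let $\kappa'=\kappa/(2b)$. For all $x,x',t,t'$,*

$$|H_x(t)-H_x(t')|\le C|t-t'|/\bar\alpha+Cn^{-2},\tag{11}$$

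$$|H_x(t)-H_{x'}(t)|\le C\omega(x,x')+Cn^{-2}.\tag{12}$$

*If $H_x(t)$ and $H_x(t')$ both lie in $[\kappa',1-\kappa']$, then*

$$|t|\le C\bar\alpha,\qquad|t-t'|\le C\bar\alpha\,|H_x(t)-H_x(t')|.\tag{13}$$

*Proof.* Inequality (11) is Lemma 3.2(ii) with $m=n$.

For (12) we may assume that $\omega=\omega(x,x')$ is small. We couple points $Y$ and $Y'$ with densities $g^\dagger(x+\cdot)$ and $g^\dagger(x'+\cdot)$. If $Y=re$ with $r\le1/4$, put $Y'=r'e$, where

$$\int_0^rg^\dagger(x+se)s^{d-1}ds=\int_0^{r'}g^\dagger(x'+se)s^{d-1}ds.$$

Then $\kappa|r'^d-r^d|\le\omega r^d$, so $|r'-r|\le C\omega r$. The remaining masses are equal and lie outside the support of $k_h$, and we couple them arbitrarily. By (10) and the bound $|\nabla k_h(y)|\le C|y|^{u-d-1}$, the coupled jumps satisfy

$$|A_x-A_{x'}|\le C\omega|Y|^{u-d}.$$

Split the sum defining $\xi(x)$ into the terms with $i\le n/2$ and the others. By Lemma 3.2(iii), each half differs from its coupled counterpart for $x'$ by at most $C\omega\varepsilon$ in mean. Replace one half at a time, and apply Lemma 3.2(ii) to $U$ and the half which is kept. This gives (12).

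The first bound in (13) follows from $\mathbf E|\Theta_x|\le C\bar\alpha$ and Markov's inequality. For the second, it suffices to show that the law of $\Theta_x$ has an absolutely continuous component with density at least $c/\bar\alpha$ at every $s$ with $H_x(s)\in[\kappa',1-\kappa']$.

Suppose first that $\alpha\ge K\varepsilon$, where $K$ is a large constant. Then

$$|H_x(s)-\mathbf P(\alpha U\le s)|\le\frac{\mathbf E|\xi(x)|}{\alpha b}\le\frac{\kappa'}2.$$

Hence $s/(\alpha b)\in[\kappa'/2,1-\kappa'/2]$. By Markov's inequality, the density $(\alpha b)^{-1}\mathbf P(0\le s+\xi(x)\le\alpha b)$ is at least $(2\alpha b)^{-1}$.

Now fix this $K$ and let $\alpha<K\varepsilon$. Put $\Theta'=\Theta_x$ in the Poisson model and $\Theta'=\Theta_x+\zeta_n(x)/n$ in the empirical model. Then $\Theta'\ge\Theta_x$ and $\mathbf E|\Theta'-s|\le C\varepsilon$. By (11) we can fix $\theta$ small and $L$ large such that

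$$\mathbf P(s+\theta\varepsilon<\Theta'\le s+L\varepsilon)\ge\kappa'-C\theta-Cn^{-2}-C/L\ge\kappa'/2.$$

The interval $I=[\theta n^{1/\beta},Ln^{1/\beta}]$ lies in $(s_0,\infty)$, since $nh^d$ is large. By Lemma 3.2(i) there is a constant $\sigma\in(0,\kappa'/4]$ such that the law of $A_x$ dominates $\sigma/n$ times the uniform law on $I$. We may therefore regard each jump as being marked, independently with probability $\sigma/n$, where marked jumps are uniform on $I$.

With probability at least $\sigma(1-\sigma)$ exactly one jump is marked. On this event $\Theta_x=\Theta^\circ-\varepsilon U'$, where $U'$ is uniform on $[\theta,L]$ and independent of $\Theta^\circ$. The conditional law of $\Theta^\circ$ is within total variation distance $\sigma$ of the law of $\Theta'$. This component has density at least $\sigma(1-\sigma)\kappa'/(4L\varepsilon)$ at $s$. ∎

### 3.3. Fluctuations of the thresholded noise

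Define $\Pi(t):=b\,\mathbf P(\alpha U\le t)$. For $\alpha>0$ this is the projection of $t/\alpha$ onto $[0,b]$, and for $\alpha=0$ it is $b1_{\{t\ge0\}}$. In both cases

$$\Pi(t)\ \text{ maximizes }\ v\mapsto tv-\tfrac\alpha2v^2\ \text{ on }[0,b].\tag{14}$$

For a deterministic bounded measurable function $\lambda$ put

$$\widetilde f(x):=\Pi(\xi(x)+\lambda(x)),\qquad f_\lambda(x):=\mathbf E\widetilde f(x)=bH_x(\lambda(x)).\tag{15}$$

**Proposition 3.4.** *Uniformly in $\lambda$,*

$$\mathbf E\int|T(\widetilde f-f_\lambda)|^2(dG_n+dx)\le C\Big(\varepsilon^2\ln n+\frac1{nh^d}\Big).$$

*Proof.* Let $\Lambda(x)=\min\{1,|x|^{u-d}/(n\bar\alpha)\}1_{\{|x|\le h\}}$ and $\Phi=k*\Lambda$. We have $\Lambda(x)\le\min\{1,(n^{1/d}|x|)^{u-d}\}$ and $2u<d$. Scaling and the composition formula for Riesz kernels therefore give

$$\|\Phi\|_\infty\le C\varepsilon,\qquad\|\Phi\|_{L^1}\le\frac{Ch^u}{n\bar\alpha},\qquad\Phi(x)\le\frac C{n\bar\alpha}\min\{|x|^{2u-d},h^u|x|^{u-d}\}.$$

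We use the first bound for $|x|\le n^{-1/d}$ and the third elsewhere. This yields

$$n\|\Phi\|^2\le C\varepsilon^2+\frac C{n\bar\alpha^2}\Big(\int_{n^{-1/d}}^hr^{4u-d-1}dr+h^{4u-d}\Big)\le C\Big(\varepsilon^2\ln n+\frac1{nh^d}\Big).\tag{16}$$

In the last step, the integral is at most $Ch^{4u-d}$ if $4u>d$, and at most $n\varepsilon^4\ln n$ otherwise.

Let $\mathbf E_i$ denote conditional expectation given $\eta_1,\dots,\eta_i$, and set

$$D_i:=\mathbf E_i\big[\Pi(\xi+\lambda)-\Pi(\xi-\zeta_i/n+\lambda)\big]\in[0,b].$$

The subtracted term does not depend on $\eta_i$. Thus $\widetilde f-f_\lambda=\sum_i(D_i-\mathbf E_{i-1}D_i)$. By orthogonality of martingale differences, for each $y$,

$$\mathbf E_1|T(\widetilde f-f_\lambda)(y)|^2\le|TD_1(y)-\mathbf ETD_1(y)|^2+\sum_{i\ge2}\mathbf E_1|TD_i(y)|^2.\tag{17}$$

We estimate the two factors in $|TD_i(y)|^2$ differently. The value $D_i(x)/b$ is the conditional probability that $\alpha U-n^{-1}\sum_{j>i}\zeta_j(x)$ lies in an interval of length $\zeta_i(x)/n$, and it vanishes if $\zeta_i(x)=0$. The set $\{\zeta_i>0\}$ is covered by $|\eta_i|$ balls of radius $h$. With $\theta_i=(n/(n-i+1))^{1/\beta}$, Lemma 3.2(ii) gives

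$$TD_i\le\min\big\{b,\ C\theta_i\,\Phi*\eta_i+Ce^{-c(n-i)h^d}|\eta_i|h^u\big\}.$$

The right-hand side depends on $\eta_i$ only. If we condition only on $\eta_1$ and $\eta_i$, at least $n-2$ summands remain free. The same lemma then gives

$$\mathbf E[TD_i\mid\eta_1,\eta_i]\le C\,\Phi*\eta_i+Cn^{-2}.\tag{18}$$

We multiply the two bounds and integrate over $\eta_i$. For $i\ge2$ this shows

$$\mathbf E_1|TD_i(y)|^2\le C\theta_i\|\Phi\|^2+Ce^{-c(n-i)h^d}h^u\|\Phi\|_{L^1}+Cn^{-2}.$$

Since $\beta>1$, we have $\sum_i\theta_i\le Cn$. The sum in (17) is therefore at most $Cn\|\Phi\|^2+C/(nh^d)$. By (18) with $i=1$, the first term on the right of (17) is at most $C(1+|\eta_1|)^2\varepsilon^2$.

Finally, by exchangeability, $dG_n$ may be replaced by $d\eta_1$ in the assertion. Integrating (17) against $d\eta_1+dx$ and using (16) finishes the proof. ∎

## 4. Convergence rates for Poisson and empirical data

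### 4.1. Known rates and the minimax benchmark

For $u>d/2$, the mean square rate stated in [14] is $n^{-2\tau/(2\tau+2u+\tilde d)}$ for any $\tilde d>d$. For $u<d/2$, entropy bounds as in [3] give an effective noise level of order $n^{-u/d}$. Inserting this into the deterministic estimate [19, Theorem 3.3] gives the rate $n^{-u\tau/(\tau d+ud)}$, which is slower than $R_n$.

Under Assumption 2.2, all estimators $\check f$ and $\check g$ obey the classical lower bounds (compare [1])

$$\sup_{\mathscr F}\mathbf E\|\check f-f^\dagger\|^2\ge cn^{-\frac{2\tau}{2\tau+2u+d}},\qquad\sup_{\mathscr F}\mathbf E\|\check g-g^\dagger\|^2\ge cn^{-\frac{2\tau+2u}{2\tau+2u+d}}.\tag{19}$$

To see this for our class, take the periodized Meyer wavelets $\psi_l$ of one level, with frequencies of size $N\asymp n^{1/(2\tau+2u+d)}$. For small $c$ the functions $1+cN^{-\tau-d/2}\sum_l\pm\psi_l$ lie in $\mathscr F$. On this frequency band $T$ multiplies norms by a factor of order $N^{-u}$. A change of one sign thus changes the law of the data by a Kullback–Leibler divergence $O(c^2)$. Assouad's lemma [16, Section 2.7.2] gives (19).

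In the lower bounds below we use the test solutions

$$f^{(N)}:=1+s_N\phi_N,\qquad\phi_N(x):=\cos(2\pi Nx_1),\qquad s_N:=\rho N^{-\tau}.\tag{20}$$

They belong to $\mathscr F$ for large integers $N$, and $\|Tf^{(N)}-1\|_\infty\le Cs_NN^{-u}$.

### 4.2. The exact rate of the estimator

The next lemma shows that large parameters flatten the estimator and small ones create spikes.

**Lemma 4.1.** *Let Assumption 2.2 hold and $f^\dagger\in\mathscr F$.*

*(i) For all $\alpha\ge\alpha_n$, the mean value $t_\alpha=\int\widehat f_\alpha dx$ satisfies*

$$\|\widehat f_\alpha-t_\alpha\|^2\le C\big(\|g^\dagger-1\|^2+\alpha_nW\big)/\alpha.$$

*(ii) There are constants $c_2,C_2>0$ such that, for large $n$, the following holds with probability at least $3/4$. For all $\alpha\ge0$ and $0<r\le c_2n^{-1/d}$ there is a set of measure at least $c_2nr^d$ on which*

$$|\widehat f_\alpha-1|\ge c_2\min\{1,r^{u-d}/(n\alpha)\}.$$

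*The distance of each point of this set to the sample lies in $[c_2r,C_2r]$. For $\alpha=0$ the minimum is read as $1$.*

*Proof.* (i) We compare $\widehat f_\alpha$ with the constant $t_\alpha\in\mathscr B$. Let $v=T\widehat f_\alpha-t_\alpha$ and $\ell=\ln(1+v/(t_\alpha+\delta))$. Since $\int v\,dx=0$, minimality gives

$$\frac\alpha2\|\widehat f_\alpha-t_\alpha\|^2\le(1+\delta)\int\ell\,dx+\langle\ell,g^\dagger-1\rangle+\int\ell\,(dG_n-g^\dagger dx).$$

Again because $\int v\,dx=0$, the first term is at most $-c\|v\|^2$. The second is at most $C\|v\|\,\|g^\dagger-1\|$. Lemma 3.1 and Young's inequality give (i).

(ii) Fix an integer $m>u$ and let $r_n=c_0n^{-1/d}$. Call a data point $X$ *isolated* if

$$\sum_{X'\ne X}\big(|X'-X|/r_n\big)^{u-d-m}\le1,$$

where the sum runs over the other data points. The expected number of points which are not isolated is at most

$$bn^2\int\min\{1,(|x|/r_n)^{u-d-m}\}\,dx\le Cc_0^dn.$$

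For small $c_0$ and large $n$ there are thus at least $n/4$ isolated points with probability at least $3/4$. We work on this event.

The first order optimality condition gives $q=\alpha\widehat f_\alpha$ almost everywhere on $\{0<\widehat f_\alpha<b\}$, where

$$q=k*\Big(\frac{G_n+\delta\,dx}{T\widehat f_\alpha+\delta}-dx\Big).$$

The measure in brackets has atoms of size $\asymp1/n$ at the data points. Its remaining part has a density bounded by $1$.

Let $|z|=r\le r_n/(2m+2)$ and $0<\theta\le1/2$. Let $X$ be isolated and $\theta r/2\le|x-X|\le\theta r$. The contributions to $\Delta_z^mq(x)$ have the following moduli:

- the atom at $X$ gives at least $(c\theta^{u-d}-C)r^{u-d}/n$;
- the other atoms give at most $Cr^mr_n^{u-d-m}/n\le Cr^{u-d}/n$;
- the density gives at most $Cr^u\le Cr^{u-d}/n$, by (7).

For a small constant $\theta$ it follows that $|\Delta_z^mq(x)|\ge r^{u-d}/n$. So, for almost all such $x$, there are two possibilities. Either $\widehat f_\alpha\in\{0,b\}$ at one of the points $x,x+z,\dots,x+mz$, or $\alpha>0$ and $|\Delta_z^m\widehat f_\alpha(x)|\ge r^{u-d}/(n\alpha)$. In both cases the asserted inequality holds at one of these points.

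It therefore holds on a set of measure at least $cr^d$ in the annulus $\{\theta r/2\le|y-X|\le(m+1)r\}$. On this annulus $X$ is a nearest data point. The annuli around different isolated points overlap at most in null sets, and (ii) follows. ∎

**Theorem 4.2.** *Let $0<\tau<u\le d/2$, and let $R_n$ and $\alpha_n$ be given by (3).*

*(i) Suppose that Assumption 2.1 holds and that $f^\dagger\in\mathscr B$ satisfies (6). Then every measurable choice of minimizer satisfies*

$$\mathbf E\|\widehat f_{\alpha_n}-f^\dagger\|^2\le CR_n.$$

*(ii) Under Assumption 2.2, for every large $n$ there is $f^\dagger\in\mathscr F$ such that, with probability at least $1/2$,*

$$\inf_{\alpha\ge0}\|\widehat f_\alpha-f^\dagger\|^2\ge cR_n.$$

*Proof.* (i) Write $\widehat g=F(\widehat f_{\alpha_n})$, $e=\widehat f_{\alpha_n}-f^\dagger$ and $v=\widehat g-g^\dagger$. Since $F(\mathscr B)$ is uniformly bounded, the Kullback–Leibler divergence between $g^\dagger+\delta$ and $\widehat g+\delta$ is at least $c\|v\|^2$. Comparison with $f^\dagger$ gives

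$$c\|v\|^2+\frac{\alpha_n}2\|e\|^2\le-\alpha_n\langle f^\dagger,e\rangle+\int\ln\frac{\widehat g+\delta}{g^\dagger+\delta}\,(dG_n-g^\dagger dx).$$

Following the verification of variational source conditions in [18], we split $f^\dagger$ at the frequency $N=\alpha_n^{-1/(2u)}$ and obtain

$$|\langle f^\dagger,e\rangle|\le CN^{u-\tau}\|v\|+\rho N^{-\tau}\|e\|.$$

Lemma 3.1 and Young's inequality yield $\|e\|^2\le C(\alpha_n^{\tau/u}+W)$. Taking expectations proves (i).

(ii) Take $f^\dagger=f^{(N)}$ with $N=\lceil\alpha_n^{-1/(2u)}\rceil$. Then $s_N^2\asymp R_n$ and $\|g^\dagger-1\|^2\le C\alpha_nR_n$. With probability at least $1/2$, the conclusion of Lemma 4.1(ii) holds and $W\le CR_n$. We work on this event.

If $\alpha\ge K\alpha_n$ with a large constant $K$, Lemma 4.1(i) gives $\|\widehat f_\alpha-t_\alpha\|\le s_N/4$. The distance of $f^\dagger$ from the constants is $s_N/\sqrt2$. Hence $\|\widehat f_\alpha-f^\dagger\|\ge s_N/4$.

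Now let $\alpha\le K\alpha_n$. If $u<d/2$, apply Lemma 4.1(ii) with $r=r_*$, which is admissible by (8). Since $\|f^\dagger-1\|_\infty\to0$, we get $|\widehat f_\alpha-f^\dagger|\ge c$ on a set of measure at least $cR_n$.

If $u=d/2$, use the radii $r=L^lr_*$, where $L=2C_2/c_2$ and $1\le L^{ld}\le R_n^{-1/2}$. By (8) they are admissible. There are at least $c\ln n$ of them, and the corresponding sets are disjoint. On the $l$-th set,

$$|\widehat f_\alpha-1|\ge cL^{-ld/2}\ge cR_n^{1/4}\ge2s_N.$$

Each set thus contributes at least $cnr_*^d=cR_n/\ln n$ to $\|\widehat f_\alpha-f^\dagger\|^2$. ∎

### 4.3. Self-regularization and order optimal rates after filtering

From now on Assumption 2.2 holds, $u<d/2$, and we use the notation (9).

We will compare $\widehat f_\alpha$ with the random function $\widetilde f$ from (15), which already contains the spikes. By (14), $\lambda$ is a subgradient at $\widetilde f$ of the random penalty $\frac\alpha2\|f\|^2-\langle\xi,f\rangle$ on $\mathscr B$. The corresponding Bregman distance is

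$$\mathscr D:=\int\Big[\frac\alpha2(\widehat f_\alpha^2-\widetilde f^2)-(\xi+\lambda)(\widehat f_\alpha-\widetilde f)\Big]dx\ge0.$$

We then argue in the manner of Burger and Osher [4]. Inequality (11) replaces strong convexity, much as the measure condition on the adjoint state does in bang-bang control [17].

**Proposition 4.3.** *Let $f^\dagger\in\mathscr F$ and $h\le h_0$, and let $g_*$ satisfy (10). Let $\lambda=\lambda_1+\lambda_2$ with deterministic bounded functions $\lambda_1\in H^u$ and $\lambda_2$. Put*

$$\Gamma:=\|Tf_\lambda-g^\dagger\|^2+\|g_*-g^\dagger\|^2+\|\lambda_1\|_{H^u}^2+\frac{\|\lambda_2\|^2}{\bar\alpha}+\varepsilon^2\ln n+\frac1{nh^d}.$$

*Then*

$$\mathbf E\|T\widehat f_\alpha-g^\dagger\|^2+\mathbf E\mathscr D\le C\Gamma.\tag{21}$$

*Moreover, for every deterministic bounded function $\mu$,*

$$\mathbf E\langle\mu,\widehat f_\alpha-\widetilde f\rangle\le\mathbf E\mathscr D+C\|\mu\|^2/\bar\alpha+Cn^{-4}.\tag{22}$$

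*Proof.* Let $t=\xi+\lambda$ and $v=\Pi(t+\mu)$. Two applications of (14) give, pointwise,

$$(t+\mu)\widehat f_\alpha-\tfrac\alpha2\widehat f_\alpha^2\le(t+\mu)v-\tfrac\alpha2v^2\le t\widetilde f-\tfrac\alpha2\widetilde f^2+\mu v.$$

Hence $\langle\mu,\widehat f_\alpha-\widetilde f\rangle\le\mathscr D+\langle\mu,v-\widetilde f\rangle$. Taking expectations and using (11) proves (22).

For $g=Tf$ with $f\in\mathscr B$, let $z=w(g-g_*)$ and

$$\mathscr E(g):=\int\big(z-\ln(1+z)\big)(dG_n+\delta\,dx).$$

The values of $1+z$ lie in a fixed compact subset of $(0,\infty)$, and $\delta>0$. Therefore

$$c\|g-g_*\|^2\le\mathscr E(g)\le C\int(g-g_*)^2(dG_n+dx).\tag{23}$$

Up to a term independent of $f$,

$$\mathscr S(g)=\mathscr E(g)-\int wg\,(dG_n-g_*dx)=\mathscr E(g)-\langle\xi,f\rangle-\langle\Omega,g\rangle,$$

where

$$\Omega:=\big(T^{-1}(k-k_h)\big)*\big(w(G_n-g^\dagger)\big)+w(g^\dagger-g_*).$$

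Assumption 2.2 gives $\|k-k_h\|_{H^j}^2\le C_jh^{2u-d-2j}$ for integers $j\ge0$. By interpolation, $\|k-k_h\|_{H^u}^2\le Ch^{-d}$. With (4) we obtain

$$\mathbf E\|\Omega\|^2\le\frac C{nh^d}+C\|g_*-g^\dagger\|^2\le C\Gamma.$$

Put $\widehat g=T\widehat f_\alpha$ and $\widetilde g=T\widetilde f$. Since $\widetilde f\in\mathscr B$, minimality implies

$$\begin{aligned}\mathscr E(\widehat g)+\mathscr D&\le\mathscr E(\widetilde g)+\langle\Omega,\widehat g-\widetilde g\rangle-\langle\lambda,\widehat f_\alpha-\widetilde f\rangle\\&\le\mathscr E(\widetilde g)+C\big(\|\Omega\|+\|\lambda_1\|_{H^u}\big)\|\widehat g-\widetilde g\|-\langle\lambda_2,\widehat f_\alpha-\widetilde f\rangle.\end{aligned}$$

Proposition 3.4 and (23) give $\mathbf E\mathscr E(\widetilde g)+\mathbf E\|\widetilde g-g_*\|^2\le C\Gamma$. By (22) with $\mu=-2\lambda_2$, the last term has expectation at most $\frac12\mathbf E\mathscr D+C\Gamma$. The lower bound in (23) and Young's inequality now yield (21). ∎

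**Theorem 4.4.** *Let Assumption 2.2 hold with $u<d/2$, and let $0<\tau<\min(u,1)$. For all $f^\dagger\in\mathscr F$ and all deterministic $\alpha\ge0$, with $\bar\alpha=\alpha+n^{-u/d}$ and $h=\bar\alpha^{1/(2u)}$,*

$$\mathbf E\|T\widehat f_\alpha-g^\dagger\|^2\le C\Big(\bar\alpha^{1+\frac\tau u}+\frac1n\bar\alpha^{-\frac d{2u}}\Big),\tag{24}$$

$$\mathbf E\|P_{1/h}\widehat f_\alpha-f^\dagger\|^2\le C\Big(\bar\alpha^{\frac\tau u}+\frac1n\bar\alpha^{-1-\frac d{2u}}\Big).\tag{25}$$

*The unpenalized estimator is asymptotically two-valued:*

$$\mathbf E\int\min\{\widehat f_0,b-\widehat f_0\}\,dx\le C\big(n^{-\frac\tau d}+n^{\frac ud-\frac12}\big)^{1/2}.\tag{26}$$

*Proof.* All left-hand sides are bounded, so we may assume that $h$ is small. Fix $\gamma$ with $\tau<\gamma<\min(u,1)$, and put $g_*=V_{1/h}g^\dagger$. Both $g^\dagger$ and $g_*$ are bounded in $C^\gamma$, and

$$\|g_*-g^\dagger\|_\infty\le Ch^\gamma,\qquad\|\nabla g_*\|_\infty\le Ch^{\gamma-1},\qquad\|g_*-g^\dagger\|\le Ch^{u+\tau}.$$

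In particular, (10) holds and $\omega(x,x')\le C|x-x'|^\gamma$.

We choose $\lambda$ as the quantile

$$\lambda(x):=\inf\{t:bH_x(t)\ge f^\dagger(x)\}.$$

By (11), $\|f_\lambda-f^\dagger\|_\infty\le Cn^{-2}$, and then (13) gives $|\lambda|\le C\bar\alpha$. By (12),

$$|bH_x(\lambda(x'))-f^\dagger(x')|\le C|x-x'|^\gamma+Cn^{-2}.$$

For small $|x-x'|$ we can therefore apply (13) to $t=\lambda(x)$ and $t'=\lambda(x')$. This gives

$$|\lambda(x)-\lambda(x')|\le C\bar\alpha\big(|f^\dagger(x)-f^\dagger(x')|+|x-x'|^\gamma+n^{-2}\big).$$

For the remaining pairs this inequality follows from $|\lambda|\le C\bar\alpha$. As $\tau<1$ and $n^{-2}\le h^\tau$, inequalities (5) and (6) imply

$$\|\lambda-P_N\lambda\|\le C\bar\alpha N^{-\tau}\qquad\text{for }1\le N\le1/h.$$

Take $\lambda_1=P_{1/h}\lambda$ and $\lambda_2=\lambda-\lambda_1$. Then $\|\lambda_1\|_{H^u}\le C\bar\alpha h^{\tau-u}$ and $\|\lambda_2\|\le C\bar\alpha h^\tau$. Since $\tau<u$, we also have $\varepsilon^2\ln n\le Ch^{2u+2\tau}$. Thus

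$$\Gamma\le C\Big(h^{2u+2\tau}+\frac1{nh^d}\Big),$$

and (21) proves (24). Inequality (25) follows from

$$\|P_{1/h}\widehat f_\alpha-f^\dagger\|\le Ch^{-u}\|T\widehat f_\alpha-g^\dagger\|+\rho h^\tau.$$

For $\alpha=0$ the function $\widetilde f$ takes only the values $0$ and $b$, and $\mathscr D=\int|\xi+\lambda|\,|\widehat f_0-\widetilde f|\,dx$. We split $\mathbb M$ according to whether $|\xi+\lambda|\le t\varepsilon$. By Lemma 3.2(ii) and (21),

$$\mathbf E\|\widehat f_0-\widetilde f\|_{L^1}\le C\Big(t+n^{-2}+\frac\Gamma{t\varepsilon}\Big).$$

The choice $t=(\Gamma/\varepsilon)^{1/2}$ gives (26). ∎

It remains to show that the term $n^{-u/d}$ in $\bar\alpha$ causes a real bias.

**Theorem 4.5.** *Let Assumption 2.2 hold with $u<d/2$, let $0<\tau<\min(u,1)$, and put $\vartheta=\max\{2\tau+2u+d,\,2d\}$. Then, as $n\to\infty$,*

$$\inf_{\alpha\ge0}\ \sup_{f^\dagger\in\mathscr F}\mathbf E\|T\widehat f_\alpha-g^\dagger\|^2\asymp n^{-\frac{2\tau+2u}\vartheta},\qquad\inf_{\alpha\ge0,\ N'\ge1}\ \sup_{f^\dagger\in\mathscr F}\mathbf E\|P_{N'}\widehat f_\alpha-f^\dagger\|^2\asymp n^{-\frac{2\tau}\vartheta},$$

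*where the infima run over deterministic parameters. These rates agree with (19) if and only if $u+\tau\ge d/2$. If $u+\tau\le d/2$, they are attained with $\alpha=0$.*

*Proof.* The upper bounds follow from Theorem 4.4 with $\alpha=n^{-2u/\vartheta}\ge\varepsilon$. If $\vartheta=2d$, the choice $\alpha=0$ gives the same order of $\bar\alpha$. For $u+\tau\ge d/2$ the lower bounds are (19).

Let $u+\tau<d/2$ and let $n$ be large. We claim that for every $\alpha\ge0$ there is $N\le Cn^{1/(2d)}$ such that $f^\dagger=f^{(N)}$ belongs to $\mathscr F$ and

$$\mathbf E\langle\phi_N,\widehat f_\alpha\rangle\le s_N/4.\tag{27}$$

This suffices. Indeed, $\langle\phi_N,f^\dagger\rangle=s_N/2$, the function $\phi_N$ is an eigenfunction of $T$, and $P_{N'}$ either keeps or deletes this coefficient. By Jensen's inequality the two risks are then at least $cN^{-2\tau-2u}$ and $cN^{-2\tau}$.

Suppose first that $h\le h_1$, and take $N=\lceil K/h\rceil$. The constants $K\ge1$ and $h_1\le h_0$ are chosen below. If $h_1$ is small in terms of $K$, then $f^{(N)}\in\mathscr F$, and $g_*=g^\dagger$ satisfies (10).

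Let $\lambda=\lambda_1$ be the constant $\inf\{t:bH_0(t)\ge1\}$, and let $\lambda_2=0$. Lemma 3.3 gives

$$|\lambda|\le C\bar\alpha,\qquad\|f_\lambda-1\|_\infty\le C(s_NN^{-u}+n^{-2}).$$

Using $\varepsilon^2\ln n\le C\bar\alpha^2\ln(1/h)$, we find, with $C$ independent of $K$,

$$\frac\Gamma{\bar\alpha s_N^2}\le CK^{-2u}+CK^{2\tau}\Big(h^{2u-2\tau}\ln\frac1h+\frac1{nh^{2\tau+2u+d}}\Big).\tag{28}$$

Apply (21), and (22) with $\mu=(\bar\alpha\Gamma)^{1/2}\phi_N$. This gives

$$\mathbf E\langle\phi_N,\widehat f_\alpha\rangle\le C(\Gamma/\bar\alpha)^{1/2}+C(s_NN^{-u}+n^{-2}).$$

Since $h\ge n^{-1/(2d)}$ and $2\tau+2u<d$, the last term in (28) tends to zero uniformly in $\alpha$. Choosing first $K$ large, then $h_1$ small and then $n$ large, we obtain (27).

If $h>h_1$, then $\alpha\ge h_1^{2u}/2\ge\alpha_n$ for large $n$. Lemma 4.1(i) gives

$$\mathbf E\langle\phi_N,\widehat f_\alpha\rangle\le Ch_1^{-u}\big(s_NN^{-u}+\sqrt{\alpha_nR_n}\big).$$

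So (27) holds for a fixed large $N$ and all large $n$. ∎

Theorem 4.2 shows that the condition $u>d/2$ in [14] marks a real change in the behaviour of the estimator (1). At $u=d/2$ it loses a power of $\ln n$, and below this value it loses a power of $n$. Theorem 4.5 locates the loss for $u<d/2$. If $u+\tau\ge d/2$, it lies entirely in the high frequencies and can be removed after the minimization, without binning the data as in [8]. If $u+\tau<d/2$, the noise oversmooths the low frequencies even when the penalty is switched off. The exact rate $n^{-(u+\tau)/d}$ then has the form of the Birgé–Massart bound $n^{-u/d}$, with the smoothness of the model replaced by that of the true intensity.

The restriction $\tau<1$ enters only through the regularity of the quantile function $\lambda$. It is automatic if $u\le1$, and in particular if $d\le2$. We have not proved Theorems 4.4 and 4.5 for $1\le\tau<u$ or for nonlinear operators.
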